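\documentclass[a4paper,11pt,abstract]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\NN}{\mathbb N}
\newcommand{\FF}{\mathbb F}
\newcommand{\M}{\mathcal M}
\newcommand{\Mbar}{\overline{\mathcal M}}
\newcommand{\TI}{\mathsf{TI}}
\newcommand{\TIfin}{\mathsf{TI}_{\mathsf{fin}}}
\newcommand{\UCQ}{\mathsf{UCQ}}
\newcommand{\CQ}{\mathsf{CQ}}
\newcommand{\sjfCQ}{\mathsf{sjfCQ}}
\newcommand{\One}{\mathrm{One}}
\newcommand{\Two}{\mathrm{Two}}
\newcommand{\Less}{\mathrm{Less}}
\newcommand{\Next}{\mathrm{Next}}
\newcommand{\Else}{\mathrm{Else}}
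\newcommand{\Start}{\mathrm{Start}}
\newcommand{\sg}{\mathrm{sg}}
\newcommand{\eq}{\mathrm{eq}}
\newcommand{\Def}{\mathrm{Def}}
\newcommand{\err}{\mathrm{err}}

\title{Polynomial Correlation Inequalities for Monotone Views of
Tuple-Independent Databases Are Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
First-order views over tuple-independent probabilistic databases (TI-PDBs)
produce every finite probabilistic database. Monotone views, such as unions of
conjunctive queries, do not, because their output obeys Harris's inequality and
further polynomial correlation inequalities. Carmeli, Grohe, Lindner and Standke
asked for characterizations of classes of this kind, and noted that no
recognition algorithm is known even in the finite case.

We prove that, for a fixed large number of output facts, it is undecidable
whether a non-strict polynomial inequality holds for all monotone views of
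finite TI-PDBs. Equivalently, no algorithm decides the validity of polynomial
correlation inequalities for increasing events in Boolean product spaces. We
also prove that no algorithm separates the finite rational PDBs that have an
exact finite monotone representation from those that cannot even be
approximated by monotone views of finite or infinite TI-PDBs. Both results rest
on a stability theorem for Harris's inequality: for a fixed number of increasing
events, small covariances can be turned into exact independence at a
polynomially small cost in the joint distribution.
\end{abstract}

\section{Introduction}

A probabilistic database (PDB) describes uncertain data by a probability
distribution on database instances. The usual way to write one down is to start
from a tuple-independent PDB (TI-PDB), whose facts are independent coin flips,
and to create correlations by applying a view. With first-order views, this
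yields every finite PDB \cite{Suciu}. Much of the theory of query evaluation,
however, concerns \emph{monotone} views, in particular conjunctive queries and
their unions. It is therefore natural to ask which distributions these views can
produce.

Carmeli, Grohe, Lindner and Standke \cite{CGLS} showed that over finite TI-PDBs
the answer does not depend on the query language. Self-join free conjunctive
queries, unions of conjunctive queries and arbitrary monotone views all give the
same class $\UCQ(\TIfin)$. Over infinite TI-PDBs, they separated the
corresponding classes. They left the characterization of these classes open, and
pointed out that no algorithm is known to recognize even the members of
$\UCQ(\TIfin)$.

The standard way to rule out a representation is a \emph{correlation
inequality}. The output facts of a monotone view are increasing events in a
product space, so any two of them satisfy Harris's inequality
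$\Pr(A\cap B)\ge\Pr(A)\Pr(B)$ \cite{Harris}. Gladkov \cite{Gladkov} found
quadratic inequalities that do not follow from this one, and Sahi \cite{Sahi}
conjectured inequalities of every degree. Inequalities of this form survive
limits, so they also rule out infinite and approximate representations. One may
hope to find them all, and thereby to learn what monotone views can express.

We show that this is impossible. There is a number $k$ such that \emph{no
algorithm decides whether a given integer polynomial in the probabilities of the
possible worlds is non-negative for all monotone views of finite TI-PDBs with
$k$ output facts} (Theorem~\ref{thm:ineq}). The polynomials can be taken from a
single one-parameter family. The statement has a meaning outside of database
theory: the validity of polynomial correlation inequalities for $k$ increasing
events is undecidable, for product measures, for the uniform measure on the
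Boolean cube, and for FKG measures. In particular, every sound and effective
proof system misses some valid inequality.

We then return to individual PDBs. Again for a fixed number of facts, \emph{no
algorithm separates the rational PDBs in $\UCQ(\TIfin)$ from those at positive
distance from all monotone views of TI-PDBs} (Theorem~\ref{thm:sep}). Thus,
representability with arbitrarily small error is undecidable. So is membership
of finite PDBs in each of the classes $\UCQ(\TIfin)$, $\sjfCQ(\TI)$, $\CQ(\TI)$
and $\UCQ(\TI)$ of \cite{CGLS}. Our values of $k$ are large, and we make no
attempt to optimize them.

The main obstacle is that both theorems concern limits of representations. Two
uncorrelated increasing events depend on disjoint sets of coins, and this lets
us impose structure on an unknown exact representation. For \emph{almost}
uncorrelated events, there is no such conclusion about the coins. We prove that
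the conclusion can nevertheless be recovered for the joint distribution
(Theorem~\ref{thm:removal}). Given $k$ increasing events, there are $k$ other
increasing events with nearly the same joint distribution in which all the
almost uncorrelated pairs use disjoint coins. The error is polynomial in the
covariances and does not depend on the number of coins.

\paragraph*{Related Work}
In probability theory, the members of $\UCQ(\TIfin)$ are known as measures with
\emph{finitely many underlying independents} (FUI), and their limits as UI
measures. Answering a question of Steif, Kahn \cite{Kahn} showed that a
positively associated measure need not be FUI. His proof uses the equality case
of Harris's inequality, as ours does, and he remarked on how hard it is to say
anything about the limits. Gladkov \cite{Gladkov} extended the separation to UI
measures by means of his inequality. Equality cases of correlation inequalities
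are also studied in \cite{ChanPak}. Quantitative forms of Harris's inequality
\cite{Talagrand,DNS} bound a covariance from below in terms of influences, and
we use such a bound as a tool.

For a \emph{fixed} network of independent sources without monotonicity, the
attainable distributions form a closed semialgebraic set \cite{RGW}, and
questions like ours are decidable. The closest undecidability results in spirit
concern bag containment of unions of conjunctive queries \cite{IR}, inequalities
between homomorphism densities \cite{HN}, and membership in sets of quantum
correlations of constant size \cite{FMS}. Our proofs do not use these results.
We do follow \cite{HN} in enforcing constraints by a large penalty term, and the
theory of finitely forcible graphons \cite{LSz} in forcing structure by
vanishing averages of squares. Other borrowed techniques are credited where they
appear.

\paragraph*{Paper Outline}
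Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:removal} contains the
stability theorem. In Section~\ref{sec:encode}, we encode the runs of a counter
machine in TI-PDBs and list polynomial equations satisfied by a certain view of
them. In Section~\ref{sec:recover}, we show that every representation that
nearly satisfies these equations contains a run. The two undecidability theorems
follow in Sections~\ref{sec:ineq} and~\ref{sec:sep}, and
Section~\ref{sec:concl} lists open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Probabilistic Databases and Monotone Views}

A \emph{PDB} is a discrete probability space of database instances. In a
\emph{TI-PDB}, the facts occur independently, and their marginal probabilities
necessarily have a finite sum \cite{GL}. A view $V$ is \emph{monotone} if
$I\subseteq I'$ implies $V(I)\subseteq V(I')$. As in \cite{CGLS}, we write
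$\UCQ(\TI)$ and $\UCQ(\TIfin)$ for the images of arbitrary and of finite TI-PDBs
under unions of conjunctive queries. The notation for conjunctive queries
($\CQ$) and self-join free conjunctive queries ($\sjfCQ$) is analogous.

Let $\FF$ be a set of $k$ facts. We identify a PDB whose worlds are subsets of
$\FF$ with its vector $\mu\in\mathbb R^{2^k}$ of probabilities. A
\emph{realization} consists of finitely many independent random bits, with
arbitrary real probabilities, and an increasing Boolean function $f_E$ of these
bits for every $E\in\FF$. Its \emph{law} is the distribution of $\{E:f_E=1\}$.
We let $\M_k$ be the set of all such laws, and $\Mbar_k$ its closure.

Reading the bits as facts, we see that $\M_k$ consists of the monotone images of
finite TI-PDBs. Every such image belongs to $\sjfCQ(\TIfin)$
\cite[Proposition~7.3]{CGLS}. Hence $\M_k$ is exactly the set of PDBs over $\FF$
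in $\UCQ(\TIfin)$, or equivalently in $\sjfCQ(\TIfin)$. A monotone image over
$\FF$ of an infinite TI-PDB lies in $\Mbar_k$, because we can discard all but
finitely many input facts at an arbitrarily small cost in total variation.

\subsection{Increasing Functions}

Consider independent bits $x$ with probabilities $p_x\in(0,1)$ and variances
$\sigma_x^2=p_x(1-p_x)$. \emph{Harris's inequality} \cite{Harris} says that
$\Cov(f,g)\ge0$ for increasing real functions $f,g$ of these bits. For an
increasing Boolean function $h$, let
$\partial_xh=h|_{x=1}-h|_{x=0}\in\{0,1\}$, and let $I_x(h)=\E\partial_xh$ be the
\emph{influence} of $x$.

The following estimates are known. The third is a weak form of Talagrand's
correlation inequality \cite{Talagrand}, proved by the power series method of
\cite{DNS}. The fourth is the level-one inequality. We include proofs because we
need constants that do not depend on the $p_x$.

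\begin{lemma}\label{lem:facts}
Let $f,g$ be increasing Boolean functions, let $\ell\ge1$ be an integer, and let
$A$ be an event of probability $\alpha>0$. Then
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\sum_x\sigma_x^2I_x(f)^2\le1$;
\item $\sigma_x^2I_x(f)I_x(g)\le\Cov(f,g)$ for every bit $x$;
\item $\sum_x\sigma_x^2I_x(f)I_x(g)\le4\ell^2\big(\Cov(f,g)+2^{-\ell}\big)$;
\item $\sum_x\Cov(1_A,x)^2\le\frac12\alpha^2\ln(1/\alpha)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\hat f(T)$ be the coefficients of $f$ in the orthonormal basis
$\prod_{x\in T}(x-p_x)/\sigma_x$. Then $\hat f(\{x\})=\sigma_xI_x(f)$, so (a) is
Bessel's inequality. For every set $R$ of bits, Harris's inequality and the law
of total covariance give
\[
0\le\Cov\big(\E[f\mid R],\E[g\mid R]\big)\le\Cov(f,g).
\]
For $R=\{x\}$, this is (b). If we put each bit into $R$ independently with
probability $\rho$, the middle term averages to
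$\psi(\rho)=\sum_{T\ne\emptyset}\rho^{|T|}\hat f(T)\hat g(T)$. The absolute
values of the coefficients of $\psi$ add up to at most $1$. So on $[0,\frac12]$,
the truncation of $\psi$ to degree $\ell$ is bounded in absolute value by
$\Cov(f,g)+2^{-\ell}$. By the Markov brothers' inequality, the derivative of a
polynomial of degree at most $\ell$ on this interval is at most $4\ell^2$ times
its maximum absolute value. Evaluating the derivative at $0$ gives (c).

For (d), let $b_x=\E[x\mid A]-p_x$, so that $\Cov(1_A,x)=\alpha b_x$. Jensen's
inequality and Hoeffding's lemma yield
\[
\alpha\exp\Big(4\sum_xb_x^2\Big)\le\E\exp\Big(4\sum_xb_x(x-p_x)\Big)
\le\exp\Big(2\sum_xb_x^2\Big).\qedhere
\]
\end{proof}

\subsection{Counter Machines}

A \emph{counter machine} has finitely many counters with values in $\NN$, and
states $1,\dots,K$. State $1$ is initial, and two other states are the accepting
and the rejecting state, in which the machine stops. In each remaining state, it
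either increments a counter and jumps, or tests a counter. A test has two
possible \emph{moves}: a jump if the counter is zero, and a decrement with a
jump otherwise. An increment is a single move. The input is placed in the first
counter, and the others start at zero. Any two disjoint recursively enumerable
subsets of $\NN$ are the sets of accepted and of rejected inputs of some counter
machine \cite{Minsky}. For an input $n$, we write $\bar n=n+2$.

\section{Removing Small Correlations}\label{sec:removal}

This section is devoted to the stability theorem. All implied constants in it
depend on $k$ only.

\begin{theorem}\label{thm:removal}
Let $(f_E)_{E\in\FF}$ be a realization with $|\FF|=k$ and law $\mu$. Let
$\mathcal P$ be a set of pairs of facts, and suppose that
$\sum_{\{E,E'\}\in\mathcal P}\Cov(f_E,f_{E'})\le\delta$, where $\delta>0$. Then
there is a realization $(f'_E)_{E\in\FF}$ whose law has total variation distance
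$O\big(\delta^{2^{-k-5}}\big)$ from $\mu$, and in which $f'_E$ and $f'_{E'}$
depend on disjoint sets of bits for all $\{E,E'\}\in\mathcal P$.
\end{theorem}

\begin{remark}
The new functions cannot in general be chosen close to the old ones. For
example, the majority function and the balanced tribes function on the same $N$
bits have covariance $o(1)$, but each of them needs most of the bits to be
approximated well. Nor can we simply give the two functions separate copies of
the bits, since further events may be correlated with both.
\end{remark}

If there are few bits, the theorem follows from Lemma~\ref{lem:facts}(b). We
therefore reduce the number of bits, by repeatedly writing the measure as a
mixture of simpler ones with almost the same expectations. This is the general
idea of localization \cite{LS,Eldan}. The point that matters here is that small
covariances change only by a \emph{relative} error, up to a very small additive
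term. They remain far smaller than the error in the law.

For a realization and $S\subseteq\FF$, put $h_S=\prod_{E\in S}f_E$. The vector
$m=(\E h_S)_{S\subseteq\FF}$ determines the law linearly, by inclusion and
exclusion. Let $D=\sum_{\{E,E'\}\in\mathcal P}\Cov(f_E,f_{E'})$, $d=2^k$ and
$\gamma=1/(4d)$.

\begin{lemma}\label{lem:merge}
There is $N_0=N_0(k)$ with the following property. For every realization with
$N\ge N_0$ bits, there is a random choice among at most three realizations with
$N-1$ bits whose parameters $m'$ and $D'$ satisfy
\[
\E m'=m,\qquad \E\|m'-m\|_2^2\le N^{-1-\gamma},\qquad
\E D'\le(1+N^{-1-\gamma})D+N^{-5}.
\]
\end{lemma}

\begin{proof}
If some bit is constant, we just remove it. So assume that all $p_x$ lie in
$(0,1)$. Define
\[
u_x=\sigma_x^2\sum_SI_x(h_S)^2,\qquad
u'_x=\sigma_x^2\sum_{\{E,E'\}\in\mathcal P}I_x(f_E)I_x(f_{E'}).
\]
Call $x$ \emph{light} if $u_x$ and $u'_x$ are both at most four times their
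averages over all bits. At least $N/2$ bits are light. By parts (a) and (c) of
Lemma~\ref{lem:facts}, with $\ell=\lceil8\log_2N\rceil$, every light bit
satisfies
\begin{equation}\label{eq:light}
u_x=O(1/N),\qquad u'_x=O\big((D+N^{-8})(\log N)^2/N\big).
\end{equation}
Put $\theta=N^{-\gamma}$.

\begin{claim}
For large $N$, there are distinct light bits $x,y$ with $\sigma_x\le\sigma_y$,
whose probabilities are both at most $\frac12$ or both above $\frac12$, such
that for all $S$,
\[
|I_x(h_S)-I_y(h_S)|\le\tau_S\quad\text{and}\quad
|\Cov(\partial_xh_S,y)|\le\tau_S,\quad\text{where }
\tau_S=\theta I_x(h_S)+N^{-6}.
\]
\end{claim}

\begin{proof}
Split $[0,1]$ into $[0,N^{-6}]$ and $O(\theta^{-1}\log N)$ intervals whose
endpoints have ratio at most $1+\theta$. Classify the light bits by the
intervals containing their $d$ influences, and by whether their probability is
at most $\frac12$. There are $O(N^{1/4}(\log N)^d)$ classes, so some class $Y$
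has at least $\sqrt N$ members. Choose $x\in Y$ with $\sigma_x$ minimal. The
first inequality holds for all $y\in Y$.

The second inequality is trivial if $I_x(h_S)\le N^{-6}$. Otherwise,
Lemma~\ref{lem:facts}(d) for the event $\partial_xh_S=1$ shows that it fails for
at most $3\theta^{-2}\ln N$ bits $y$. Over all $S$, this excludes
$O(N^{1/4}\log N)$ bits, so some $y\in Y\setminus\{x\}$ remains.
\end{proof}

Suppose first that $p=p_x$ and $p'=p_y$ satisfy $p\le p'\le\frac12$, and let
$s=p+p'$. We replace $x$ and $y$ by a single new bit $\xi$, choosing one of the
three substitutions in the following table at random. For $h=h_S$, write
\[
\E[h\mid x,y]=\E h+\alpha(x-p)+\beta(y-p')+\zeta(x-p)(y-p').
\]
The last column shows the resulting change $\Delta_S$ of $\E h$.
\begin{center}
\begin{tabular}{cccc}\toprule
$(x,y)$ & chosen with probability & $\Pr(\xi=1)$ & $\Delta_S$\\\midrule
$(\xi,0)$ & $p(1-p')/s$ & $s$ & $p'(\alpha-\beta)-\zeta p'^2$\\
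$(0,\xi)$ & $p'(1-p)/s$ & $s$ & $p(\beta-\alpha)-\zeta p^2$\\
$(\xi,\xi)$ & $2pp'/s$ & $s/2$ &
$\frac12(p'-p)(\alpha-\beta)+\frac12\zeta(\sigma_x^2+\sigma_y^2)$\\\bottomrule
\end{tabular}
\end{center}
Each substitution keeps the functions increasing. The mixture of the three cases
gives $(x,y)$ its original distribution, so $\E m'=m$.

We have $\alpha=I_x(h)$, $\beta=I_y(h)$ and
$\zeta\sigma_y^2=\Cov(\partial_xh,y)$. The claim therefore gives
$|\alpha-\beta|\le\tau_S$ and $|\zeta|p'\le2\tau_S$. In the three cases,
$|\Delta_S|$ is at most $3p'\tau_S$, $3p\tau_S$ and $3\tau_S$, and the
probabilities of the cases are at most $p/p'$, $1$ and $2p$. Hence
\begin{equation}\label{eq:second}
\E\Delta_S^2\le27p\,\tau_S^2\le54\sigma_x^2\tau_S^2.
\end{equation}
If both probabilities exceed $\frac12$, we apply the same construction to $1-x$
and $1-y$, and call the new bit $1-\xi$. The substitutions are then $(\xi,1)$,
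$(1,\xi)$ and $(\xi,\xi)$, which again keep the functions increasing. Only the
signs of $\alpha$ and $\beta$ change, so \eqref{eq:second} still holds.

By \eqref{eq:light} and \eqref{eq:second},
$\E\|m'-m\|_2^2=O(\theta^2u_x+N^{-12})=O(N^{-1-2\gamma})$. Since
$\Cov(f_E,f_{E'})=m_{\{E,E'\}}-m_{\{E\}}m_{\{E'\}}$, the expected change of this
covariance is $-\E[\Delta_{\{E\}}\Delta_{\{E'\}}]$. By the Cauchy--Schwarz
inequality, this is at most $54\sigma_x^2\tau_{\{E\}}\tau_{\{E'\}}$. Summing
over $\mathcal P$, we obtain
\[
\E D'-D\le O(\theta^2u'_x+N^{-6})
=O\big(N^{-1-2\gamma}(\log N)^2\big)\cdot D+O(N^{-6}).
\]
For large $N$, these bounds imply the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:removal}]
Let $N_1=\lceil\delta^{-1/4}\rceil$. We may assume that $\delta\le1$ and
$N_1\ge N_0$, since otherwise constant functions will do. Apply
Lemma~\ref{lem:merge} until at most $N_1$ bits are left, and let $m^*,D^*$ be
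the final parameters. The successive vectors $m$ form a martingale, so
\[
\E\|m^*-m\|_2^2\le\sum_{N>N_1}N^{-1-\gamma}=O(\delta^{\gamma/4}).
\]
As $\prod_N(1+N^{-1-\gamma})$ converges, also
$\E D^*=O(\delta+N_1^{-4})=O(\delta)$. We have $D^*\ge0$ by Harris's inequality.
So by Markov's inequality, some outcome satisfies both
$\|m^*-m\|_2=O(\delta^{\gamma/8})$ and $D^*=O(\delta)$. Fix this realization,
and remove any constant bits.

Call a bit $x$ \emph{weak} for $E$ if $\sigma_x^2I_x(f_E)\le\sqrt{D^*}$. By
Lemma~\ref{lem:facts}(b), every bit is weak for at least one member of each pair
in $\mathcal P$. Obtain $f'_E$ from $f_E$ by replacing all bits that are weak
for $E$ with independent copies that no other function uses. The two functions
of each pair in $\mathcal P$ now use disjoint sets of bits. Replacing one bit
$x$ changes the value of $f_E$ with probability $2\sigma_x^2I_x(f_E)$. Doing so
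one bit at a time, we get
$\Pr(f'_E\ne f_E)\le2N_1\sqrt{D^*}=O(\delta^{1/4})$. The theorem follows,
because $\gamma/8=2^{-k-5}$.
\end{proof}

\section{Describing Computations by Polynomial Equations}\label{sec:encode}

Fix a counter machine $M$ and a number $\lambda\in\{1,\frac12\}$. We store the
$t$th configuration of a run in the marginal probabilities of the facts with
argument $t$ in a TI-PDB. A view with a fixed number of output facts then
samples consecutive configurations.

\subsection{Cells and Tapes}

Number the counters $3,\dots,r$. A \emph{cell} is a vector
$z=(z_0,\dots,z_r)\in[0,1]^{r+1}$. We call $z_0$ its \emph{weight}, and the zero
vector \emph{blank}. Suppose that the $t$th configuration on input $n$, for
$t\ge1$, has state $s_t$ and counter values $c_{t,3},\dots,c_{t,r}$. For $w\ge0$
and $w_t=\lambda^{t-1}w$, we encode it by
\[
y^t(n,w)=\big(w_t,\ w_ts_t,\ w_1+\dots+w_{t-1},\ w_tc_{t,3},\ \dots,\
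w_tc_{t,r}\big).
\]
Coordinate $2$ serves as a clock.

A \emph{rule} is a set of linear forms in two cells $z,z'$. A move from state
$s$ to state $s'$ that adds $d_i\in\{-1,0,1\}$ to counter $i$ has the rule
\[
z_1-sz_0,\quad z'_0-\lambda z_0,\quad z'_1-\lambda s'z_0,\quad z'_2-z_2-z_0,\quad
z'_i-\lambda(z_i+d_iz_0)\ \ (3\le i\le r).
\]
If the move requires counter $i$ to be zero, we add the form $z_i$. The
accepting state $s$ has the rule consisting of the single form $z_1-sz_0$. The
rejecting state has no rule. The \emph{start forms} for input $n$ are $z_1-z_0$,
$z_2$, $z_3-nz_0$ and $z_4,\dots,z_r$. Let $q_n(z)$ be the sum of their squares,
and let
\[
q(z,z')=\prod_{\text{rules }\mathcal R}\ \sum_{L\in\mathcal R}L(z,z')^2.
\]
Then $q(z,z')=0$ if $z,z'$ encode consecutive configurations. Moreover,
$q(z,z')=0$ for every $z'$ if $z$ is blank or encodes an accepting
configuration.

A \emph{tape} is a sequence $z^0,z^1,\dots$ of cells of weight less than $1$,
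all but finitely many of them blank. It is \emph{legal for $n$} if $z^0$ and
$z^1$ have positive weight, $q_n(z^1)=0$, and $q(z^t,z^{t+1})=0$ for all
$t\ge1$.

\subsection{The View}

The input schema consists of unary relations. Each has a \emph{side} (left or
right), a \emph{colour} (black or white) and a \emph{type} in $\{0,\dots,r\}$.
Each side has
\begin{itemize}
\item four \emph{selectors} of type $0$, two black and two white, and
\item $\deg q$ white \emph{registers} of every type.
\end{itemize}
We designate one register of each side and type, and write $j^*$ for the
designated register with the same side and type as the relation $j$. The
\emph{readers} of $j$ are the two selectors that differ from $j$ in both side
and colour. We call one of them the \emph{first} reader.

The TI-PDB of a tape contains the fact $j(t)$ with probability $z^t_\tau$, where
$\tau$ is the type of $j$. Let $S_j\subseteq\NN$ be the random content of the
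relation $j$. The view has the following output facts. Here $i_0$ is a fixed
left selector.
\begin{center}\small
\begin{tabular}{llll}\toprule
fact & defined for & holds if & scope\\\midrule
$\One_i$ & selectors $i$ & $|S_i|\ge1$ & $\{i\}$\\
$\Two_i$ & selectors $i$ & $|S_i|\ge2$ & $\{i\}$\\
$\Start$ & & $0\in S_{i_0}$ & $\{i_0\}$\\
$\Less_{il}$ & selectors of equal side, & $t<t'$ for some $t\in S_i$, $t'\in S_l$
 & $\{i,l\}$\\
 & different colour & &\\
$\Next_{ij}$ & relations $j$, readers $i$ & $|S_i|\ge2$, or $t+1\in S_j$ for
 some $t\in S_i$ & $\{i,j\}$\\
$\Else_j$ & selectors $j$, first reader $i$ & $|S_i|\ge2$, or
 $S_j\not\subseteq\{t+1\}$ for some $t\in S_i$ & $\{i,j\}$\\\bottomrule
\end{tabular}
\end{center}
Let $\FF$ be the set of these facts and $k=|\FF|$. The view is monotone, so its
output, which we call the \emph{law of the tape}, belongs to $\M_k$.

\subsection{The Tests}

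We identify each output fact with its indicator, and define several functions of
the output world. For selectors $i,l$ of equal side and different colour, put
\begin{gather*}
v_i=\One_i(1-\Two_i),\qquad \sg_{il}=v_iv_l(\Less_{li}-\Less_{il}),\\
\eq_{il}=v_iv_l(1-\Less_{il})(1-\Less_{li}).
\end{gather*}
The remaining definitions are made twice, once for each choice of a
\emph{reading side}. Let $F$ be the product of $\eq_{il}$ over the four pairs of
a black and a white selector of the reading side. Let $\bar F$ be the
corresponding product for the other side. For a relation $j$ of the other side,
let $i,i'$ be its readers, with $i$ first, and let $l,l'$ be the other two
selectors of the reading side. Put $e_j=\Next_{ij}$ and $e'_j=\Next_{i'j}$. If
$j$ is a selector, put $g_j=\Else_j$. Finally, define
\begin{align*}
\kappa_j&=(v_{i'}\sg_{il}-v_i\sg_{i'l})(v_{i'}\sg_{il'}-v_i\sg_{i'l'}),\\
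G_j&=v_{i'}\eq_{il}\eq_{il'}-F,\\
H&=F\cdot\prod_{j\text{ selector of the other side}}e_j(1-g_j).
\end{align*}
In every world, $F$, $G_j$ and $H$ lie in $\{0,1\}$, and $|\kappa_j|\le4$. We
call a world \emph{regular} if, for both reading sides and all applicable $j$,
\begin{equation}\label{eq:regular}
G_j\le\kappa_j,\qquad Fe_j=Fe'_j,\qquad Fg_j\le\One_j,\qquad H\le\bar F.
\end{equation}

On a tape, $F=1$ means that the four selectors of the reading side all equal the
same singleton $\{t\}$. The facts $e_j$ are then independent coins whose biases
are coordinates of $z^{t+1}$. This lets us evaluate polynomials in the cells. In
each monomial of $q(z,z')$, replace the factors $z_\tau$ by $e_j$ for
\emph{distinct} registers $j$ of type $\tau$ that are read by the reading side.
Replace the factors $z'_\tau$ in the same way, using the registers read by the
other side. Call the resulting function of the world $\tilde q$, and define
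$\tilde q_n$ from $q_n$ likewise.

For an unknown representation, we have to force coins of the same type to have
the same bias. To this end, we need access to the \emph{square} of a bias. It is
provided by the two quantities
\begin{align*}
A_j={}&\Cov(\sg_{il}\sg_{il'}e_j,\ v_{i'}e'_j)
 -\Cov(\sg_{il}e_j,\ \sg_{i'l'}e'_j)\\
 &-\Cov(\sg_{il'}e_j,\ \sg_{i'l}e'_j)
 +\Cov(v_ie_j,\ \sg_{i'l}\sg_{i'l'}e'_j),\\
B_j={}&\E[Fe_je'_j]-\Cov(\eq_{il}\eq_{il'}e_j,\ v_{i'}e'_j).
\end{align*}
The \emph{tests} for input $n$ are the following quantities. We take (T3)--(T6)
for both reading sides, with $j$ on the other side.
\begin{enumerate}[label=(T\arabic*)]
\item $\Cov(E,E')$, for all facts $E,E'$ with disjoint scopes.
\item The probability that the world is not regular.
\item $A_j$, for every relation $j$.
\item $B_j+B_{j^*}-2\E[Fe_je_{j^*}]$, for every relation $j\ne j^*$.
\item $\E[Fg_j(e_j-e_{j^*})]$, for every selector $j$.
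\item $\E[H\tilde q]$.
\item $\E[F\cdot\Start\cdot\tilde q_n]$, with the left side reading.
\end{enumerate}
The \emph{defect} $\Def_n(\mu)$ is the sum of the squares of all tests. With the
left side reading and $j_0$ the designated right register of type $0$, we also
define
\[
W(\mu)=\E[F\cdot\Start\cdot e_{j_0}]\cdot
\prod_{\text{selectors }i}\Pr(\One_i=0)\ \in[0,1].
\]
The expectation of a function of the world is a linear form in $\mu$. Hence
$\Def_n(\mu)$ is a polynomial in $n$ and $\mu$, and $W$ is a polynomial in
$\mu$. Their coefficients are rational, and they are integers if $\lambda=1$.

Call a realization \emph{scoped} if each of its bits is assigned to one input
relation, in such a way that every fact depends only on bits assigned to its
scope. The TI-PDB of a tape gives a scoped realization. In a scoped realization,
let $a$ be the values of all bits assigned to the selectors of the reading side,
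and let $c$ be the same for the other side. Then $F$, $G_j$ and $\kappa_j$ are
functions of $a$, and $H$ is a function of $(a,c)$. Put
\[
p_j=\E[e_j\mid a],\qquad p'_j=\E[e'_j\mid a],\qquad C_j=\Cov(e_j,e'_j\mid a).
\]

\begin{lemma}\label{lem:kernel}
In every scoped realization, $0\le C_j\le1$, and
\[
A_j=\E[\kappa_jC_j],\qquad B_j=\E[Fp_jp'_j]-\E[G_jC_j].
\]
\end{lemma}

\begin{proof}
The bound $C_j\ge0$ is Harris's inequality for the bits of $j$. Note that $p_j$
depends only on the bits of $i$, and $p'_j$ only on those of $i'$. Split the
four selectors into two groups, one containing $i$ and the other $i'$. If $U$
and $U'$ are functions of the bits of the respective groups, then $Up_j$ and
$U'p'_j$ are independent. Therefore,
\[
\Cov(Ue_j,U'e'_j)=\E[UU'e_je'_j]-\E[UU'p_jp'_j]=\E[UU'C_j].
\]
Applying this to the four terms of
\[
\kappa_j=\sg_{il}\sg_{il'}\cdot v_{i'}-\sg_{il}\cdot\sg_{i'l'}
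-\sg_{il'}\cdot\sg_{i'l}+v_i\cdot\sg_{i'l}\sg_{i'l'}
\]
gives the formula for $A_j$. Likewise, the covariance in $B_j$ equals
$\E[(F+G_j)C_j]$, while $\E[Fe_je'_j]=\E[Fp_jp'_j]+\E[FC_j]$.
\end{proof}

The function $\kappa_j$ imitates the matrix $((t-t')^2)_{t,t'}$, a well-known
example of a matrix of bounded rank that vanishes on the diagonal and is
positive elsewhere \cite{BL}. Bounded rank makes $A_j$ a polynomial in $\mu$.
Positivity lets the single equation $A_j=0$ enforce arbitrarily many
independence statements.

\begin{proposition}\label{pro:complete}
If $\mu$ is the law of a tape that is legal for $n$, then $\Def_n(\mu)=0$ and
$W(\mu)>0$.
\end{proposition}

\begin{proof}
The tests (T1) clearly vanish. Both $\kappa_j$ and $G_j$ are zero unless the
selectors $i,i',l,l'$ are singletons, say with elements
$t_i,t_{i'},t_l,t_{l'}$. In that case, $\sg_{il}$ is the sign of $t_i-t_l$, and
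similarly for the other pairs. Each factor of $\kappa_j$ is then zero or has the
sign of $t_i-t_{i'}$, so $\kappa_j\ge0$. Further, $G_j=1$ means that
$t_i=t_l=t_{l'}\ne t_{i'}$, and then $\kappa_j=1$. Thus $G_j\le\kappa_j$. If
$\kappa_j\ne0$, then $e_j$ and $e'_j$ are the indicators of the two different
facts $j(t_i+1)$ and $j(t_{i'}+1)$, so $C_j=0$. By Lemma~\ref{lem:kernel}, (T3)
vanishes and $B_j=\E[Fp_jp'_j]$.

Now let $F=1$, with all four selectors equal to $\{t\}$. Then $e_j=e'_j$ is the
indicator of $j(t+1)$, and $g_j$ indicates that $S_j$ has an element other than
$t+1$. So $g_j\le\One_j$. If $H=1$, then all selectors of the other side equal
$\{t+1\}$. This settles (T2). Also $p_j=p'_j=p_{j^*}$, and $g_j$ is independent
of $e_j$ and of $e_{j^*}$ given $a$. This settles (T4) and (T5).

Given $(a,c)$ with $H=1$, the expectation of $\tilde q$ is
$q(z^{t+1},z^{t+2})=0$. Given $a$ with $F\cdot\Start=1$, we have $t=0$, and the
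expectation of $\tilde q_n$ is $q_n(z^1)=0$. So (T6) and (T7) vanish. Finally,
$W(\mu)>0$, because the weights of $z^0$ and $z^1$ are positive and the finitely
many non-zero weights are less than $1$.
\end{proof}

\section{Recovering Computations from Representations}\label{sec:recover}

We now prove a robust converse of Proposition~\ref{pro:complete}. From an
arbitrary realization with small defect, we extract a set of cells that is
approximately closed under the moves of $M$. It is essential that the quality of
a step does not deteriorate with the number of steps taken before.

\begin{lemma}\label{lem:cells}
There is a constant $C$, depending only on $M$ and $\lambda$, with the following
property. Let $\mu\in\M_k$ and $\Def_n(\mu)\le\delta$, where $0<\delta\le1$. Put
$W=W(\mu)$ and $\eta=\bar n^C\delta^{1/C}$. If $W>\eta$, then there is a set $Z$
of cells such that:
\begin{enumerate}[label=\textup{(\arabic*)}]
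\item Some $z\in Z$ has $z_0\ge W/4$, and all start forms for $n$ have absolute
value at most $\eta$ at $z$.
\item For every $z\in Z$ with $Wz_0>\eta$, there are $z'\in Z$ and a rule all of
whose forms have absolute value at most $\eta$ at $(z,z')$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a quantity \emph{negligible} if its absolute value is at most
$\bar n^{C'}\delta^{1/C'}$ for some $C'$ that depends only on $M$ and $\lambda$.
Negligible quantities are closed under sums of boundedly many terms, under fixed
roots, and under multiplication by fixed polynomials in $\bar n$. We choose $C$
at the end, so that $\eta$ dominates the finitely many negligible bounds that
occur below.

\begin{claim}
There is a scoped realization in which all tests are negligible, and whose law
$\mu'$ satisfies $W(\mu')\ge W/2$.
\end{claim}

\begin{proof}
Every test has absolute value at most $\sqrt\delta$ at $\mu$. By (T1), we can
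apply Theorem~\ref{thm:removal} to the pairs of facts with disjoint scopes. We
obtain a realization whose law $\mu'$ has negligible distance from $\mu$. The
tests and $W$ are Lipschitz functions of the law, with constant $O(\bar n^2)$.
So the tests remain negligible, and $|W(\mu')-W|\le\eta/2<W/2$.

Consider a bit of the new realization. The scopes of the facts that depend on it
intersect pairwise. Every scope is a single relation, or consists of one black
and one white relation. A bipartite graph has no triangle, so these scopes have
a common element. We assign the bit to that relation.
\end{proof}

From now on, we work in this scoped realization. Let $z(a)$ be the cell whose
coordinate $\tau$ is $p_j(a)$ for the designated register $j$ of type $\tau$ on
the other side. Exchanging the sides defines $z(c)$. With $j$ ranging over the
selectors of the other side, put
\begin{align*}
\err(a)={}&\Pr(\text{not regular}\mid a)
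+\E\big[H\,q(z(a),z(c))\bigm|a\big]\\
&+\sum_j\big(|p_j(a)-z_0(a)|+\Cov(e_j,g_j\mid a)\big).
\end{align*}
All terms are non-negative, the covariances by Harris's inequality.

\begin{claim}
For both reading sides, $\E[F\cdot\err(a)]$ is negligible. For the left reading
side, so is $\E[F\cdot\Start\cdot q_n(z(a))]$.
\end{claim}

\begin{proof}
Let $\pi$ be the value of (T2), and let $j$ be any relation of the other side.
By \eqref{eq:regular} and Lemma~\ref{lem:kernel},
\[
0\le\E[G_jC_j]\le A_j+5\pi\qquad\text{and}\qquad
\E\big[F|p_j-p'_j|\big]\le\pi.
\]
By (T3) and Lemma~\ref{lem:kernel}, $B_j-\E[Fp_j^2]$ is therefore negligible. If
$j\ne j^*$, then $e_j$ and $e_{j^*}$ are independent given $a$. So (T4) differs
negligibly from $\E[F(p_j-p_{j^*})^2]$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:copies}
\E\big[F|p_j-p_{j^*}|\big]\text{ is negligible for every }j.
\end{equation}
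For a selector $j$, we have $p_{j^*}=z_0(a)$, and (T5) equals
\[
\E\big[F\Cov(e_j,g_j\mid a)\big]+\E\big[F\,\E[g_j\mid a]\,(p_j-p_{j^*})\big].
\]
By \eqref{eq:copies}, the first summand is negligible.

Given $(a,c)$, the facts $e_j$ of distinct registers are independent. Thus
$\E[\tilde q\mid a,c]$ arises from $\tilde q$ by replacing each $e_j$ with its
conditional probability $p_j$. Replacing further each $p_j$ with $p_{j^*}$ gives
$q(z(a),z(c))$, and changes the value by $O\big(\sum_j|p_j-p_{j^*}|\big)$. Here
the sum ranges over the registers of both sides. We always have $H\le F$, and we
have $H\le\bar F$ except with probability $\pi$. So (T6) and \eqref{eq:copies},
applied to both sides, show that $\E[H\,q(z(a),z(c))]$ is negligible. The same
argument with (T7) gives the last assertion, since the coefficients of $q_n$ are
$O(\bar n^2)$.
\end{proof}

Fix a negligible $\varepsilon>0$ such that the expectations in this claim are at
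most $\varepsilon^2$. Call $a$ \emph{good} if $F(a)=1$ and
$\err(a)\le\varepsilon$. On either side,
\begin{equation}\label{eq:good}
\Pr(F(a)=1\text{ and }a\text{ is not good})\le\varepsilon.
\end{equation}
Let $Z$ be the set of all cells $z(a)$ with $a$ good, for both reading sides.

For (1), note that $\E[F\cdot\Start\cdot z_0(a)]\ge W(\mu')\ge W/2$. So with
probability at least $W/4$, we have $F\cdot\Start=1$ and $z_0(a)\ge W/4$. The
part of this event where $a$ is not good or $q_n(z(a))>\varepsilon$ has
probability at most $2\varepsilon$. This proves (1), provided that
$\eta\ge\max(8\varepsilon,\sqrt\varepsilon)$.

For (2), let $a$ be good and $z=z(a)$. Let $j$ be a selector of the other side.
The fact $\One_j$ is independent of $a$, and $\Pr(\One_j=0)\ge W(\mu')\ge W/2$.
By \eqref{eq:regular}, it follows that $\Pr(g_j=0\mid a)\ge W/2-\varepsilon$.
Hence
\[
\E[e_j(1-g_j)\mid a]=p_j\Pr(g_j=0\mid a)-\Cov(e_j,g_j\mid a)
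\ge Wz_0/2-3\varepsilon.
\]
These four events are independent given $a$. So the set of all $c$ with
$H(a,c)=1$ has probability at least $(Wz_0/2)^4-12\varepsilon$. From this set,
we remove
\begin{itemize}
\item the $c$ with $\bar F(c)=0$, which make the world irregular and so have
probability at most $\varepsilon$;
\item the $c$ with $\bar F(c)=1$ that are not good, which have probability at
most $\varepsilon$ by \eqref{eq:good};
\item the $c$ with $q(z,z(c))>\sqrt\varepsilon$, which have probability at most
$\sqrt\varepsilon$ because $\err(a)\le\varepsilon$.
\end{itemize}
If $Wz_0>\eta\ge2(14\varepsilon+\sqrt\varepsilon)^{1/4}$, some $c$ remains. Then
$z'=z(c)$ lies in $Z$, and $q(z,z')\le\sqrt\varepsilon$. Consequently, all forms
of some rule have absolute value at most $\varepsilon^{1/(2\deg q)}$ at
$(z,z')$. This bound is negligible as well.
\end{proof}

The next proposition follows the cells of $Z$ along the run of the machine.

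\begin{proposition}\label{pro:sound}
There is an integer $C_1\ge1$, depending only on $M$ and $\lambda$, with the
following property. Suppose that $M$ does not accept $n$. Let $T\ge1$, and let
$\mu\in\M_k$ satisfy $W=W(\mu)>0$ and
\[
\Def_n(\mu)\le\Big(\frac{\lambda^TW}{\bar nT}\Big)^{C_1}.
\]
Then the run of $M$ on $n$ has at least $T$ configurations, and
$W\sum_{t=1}^{T-1}\lambda^{t-1}\le8$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:cells} with $\delta$ equal to the displayed bound. Since
$\bar n\ge2$, a sufficiently large $C_1$ ensures that
$\eta<\lambda^TW^2/(16K^2T^2)$. In particular, $W>\eta$. Let $z^1\in Z$ be the
cell from part~(1). Put $w=z^1_0\ge W/4$, $w_t=\lambda^{t-1}w$ and
$\eta_t=Kt^2\eta$. Then
\begin{equation}\label{eq:margin}
w_t>4K\eta_t\quad\text{and}\quad Ww_t/2>\eta\qquad\text{for all }t\le T.
\end{equation}
We show by induction on $t\le T$ that the run has a $t$th configuration, and
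that some $z^t\in Z$ satisfies
\[
|z^t_0-w_t|\le t\eta\qquad\text{and}\qquad\|z^t-y^t(n,w)\|_\infty\le\eta_t.
\]
For $t=1$, this follows from the start forms.

Suppose that it holds for some $t<T$. Then $z^t_0\ge w_t/2$, so part~(2) of the
lemma supplies a cell $z^{t+1}\in Z$ and a rule. We use \eqref{eq:margin} to
identify this rule. For every state $s\ne s_t$, we have
$|z^t_1-sz^t_0|\ge w_t-(K+1)\eta_t>\eta$. So the rule belongs to the state
$s_t$, which is therefore not rejecting. It is not accepting either, by
assumption. Suppose that $s_t$ tests counter $i$. If this counter is positive,
then $z^t_i\ge w_t-\eta_t>\eta$, which excludes the move for zero. If it is
zero, then
\[
z^{t+1}_i-\lambda(z^t_i-z^t_0)\ge\lambda(w_t-2\eta_t)>\eta,
\]
because $z^{t+1}_i\ge0$. This excludes the decrement. So the rule is that of the
move which $M$ actually makes.

By the forms of this rule, the new error is at most $(t+1)\eta$ in
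coordinate~$0$, at most $Kt\eta+\eta$ in coordinate~$1$, and at most
$\eta_t+t\eta+\eta$ in the other coordinates. None of these exceeds
$\eta_{t+1}$, which completes the induction. Finally, the clock gives
$w\sum_{t<T}\lambda^{t-1}\le z^T_2+\eta_T\le2$, and $W\le4w$.
\end{proof}

\section{Correlation Inequalities}\label{sec:ineq}

We can now prove our main result.

\begin{theorem}\label{thm:ineq}
For every recursively enumerable set $\mathcal A\subseteq\NN$, there are a
number $k$ and an integer polynomial $Q$ in $1+2^k$ variables such that for all
$n\in\NN$,
\[
n\notin\mathcal A\quad\Longleftrightarrow\quad
Q(n,\mu)\ge0\text{ for all }\mu\in\M_k.
\]
\end{theorem}

\begin{proof}
Let $M$ accept exactly $\mathcal A$, let $\lambda=1$, and put
\[
Q(n,\mu)=\big(10(n+2)\big)^{C_1}\Def_n(\mu)-W(\mu)^{2C_1}.
\]
Let $n\in\mathcal A$. For small $w>0$, the cell $(w,0,\dots,0)$, followed by the
vectors $y^t(n,w)$ of the accepting run and then by blanks, is a legal tape for
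$n$. By Proposition~\ref{pro:complete}, its law satisfies $Q(n,\mu)<0$.

Let $n\notin\mathcal A$ and $\mu\in\M_k$. If $W=W(\mu)$ is zero, then
$Q(n,\mu)\ge0$. Otherwise, take $T=\lfloor8/W\rfloor+2$. Then $W(T-1)>8$, so the
conclusion of Proposition~\ref{pro:sound} fails. Since $T\le10/W$, we obtain
\[
\Def_n(\mu)>\Big(\frac W{\bar nT}\Big)^{C_1}
\ge\Big(\frac{W^2}{10\bar n}\Big)^{C_1},
\]
and hence $Q(n,\mu)>0$.
\end{proof}

By inclusion and exclusion, a polynomial in $\mu$ can be rewritten as a
polynomial in the probabilities of the intersections of the events $f_E=1$. This
is the usual form of a correlation inequality. Recall that a probability measure
$\nu$ on $\{0,1\}^N$ is an \emph{FKG measure} if
$\nu(x)\nu(y)\le\nu(x\wedge y)\nu(x\vee y)$ for all $x,y$ \cite{FKG}.

\begin{corollary}\label{cor:ineq}
There is a number $k$ for which the following problem is $\Pi^0_1$-complete.
Given an integer polynomial $P$, does
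\[
P\Big(\big(\nu(\textstyle\bigcap_{i\in S}U_i)\big)_{S\subseteq\{1,\dots,k\}}\Big)
\ge0
\]
hold for all $N$, all increasing sets $U_1,\dots,U_k\subseteq\{0,1\}^N$ and all
product measures $\nu$? The same is true if $\nu$ is the uniform measure, or if
$\nu$ ranges over all FKG measures. For this $k$, neither $\M_k$ nor $\Mbar_k$
is semialgebraic.
\end{corollary}

\begin{proof}
A bit with a dyadic probability is an increasing function of fair bits, so the
laws that arise from uniform measures are dense in $\M_k$. Product measures are
FKG measures, and every FKG measure is the law of a realization (see
\cite{Kahn} and \cite[Proposition~3.1]{Gladkov}). Thus the three versions have
the same valid inequalities. The invalid ones can be enumerated by searching
through uniform cubes. Hardness is Theorem~\ref{thm:ineq} for a
$\Sigma^0_1$-complete set $\mathcal A$.

If $\M_k$ or $\Mbar_k$ were semialgebraic, then by the Tarski--Seidenberg
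theorem, the set of real $t$ with $Q(t,\cdot)\ge0$ on $\M_k$ would be a finite
union of points and intervals. Then $\mathcal A$ would be finite or cofinite.
\end{proof}

\section{Exact and Approximate Representability}\label{sec:sep}

We turn from inequalities to single PDBs.

\begin{theorem}\label{thm:sep}
For all disjoint recursively enumerable sets
$\mathcal A,\mathcal B\subseteq\NN$, there are a number $k$ and a computable
sequence $(\mu_n)_{n\in\NN}$ of PDBs over $k$ facts with rational probabilities
such that
\[
n\in\mathcal A\ \Longrightarrow\ \mu_n\in\M_k\qquad\text{and}\qquad
n\in\mathcal B\ \Longrightarrow\ \mu_n\notin\Mbar_k.
\]
\end{theorem}

Let $M$ accept $\mathcal A$ and reject $\mathcal B$, and let $\lambda=\frac12$.
We would like to take for $\mu_n$ the law of a legal tape. The difficulty is
that this law depends on the entire run, whereas $\mu_n$ must be computed
without knowing whether the run ends. We therefore append further accepting runs
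to the tape, with weights that cancel the effect of the unknown part.

\subsection{Padding a Tape}

The view can be evaluated by a finite automaton that reads the random facts one
cell at a time. Its state is a pair $(\omega,J)$. Here $\omega$ is the set of
output facts, other than the $\Else_j$, that hold for the cells read so far. The
set $J$ consists of the selectors that received their \emph{first} element in
the last cell. If $b_j$ indicates that the next cell belongs to $S_j$, the
automaton adds
\begin{itemize}
\item $\One_i$ if $b_i$ holds, and $\Two_i$ if $\One_i\wedge b_i$ holds,
\item $\Less_{il}$ if $\One_i\wedge b_l$ holds, and
\item $\Next_{ij}$ if $(\One_i\wedge b_i)\vee(i\in J\wedge b_j)$ holds.
\end{itemize}
It then replaces $J$ by the set of selectors $i$ with $b_i\wedge\neg\One_i$. All
conditions refer to the old state. The fact $\Start$ is determined at cell $0$
and is never changed afterwards. At the end, with $i$ the first reader of $j$,
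\[
\Else_j=\Two_i\vee\big(\One_i\wedge(\Two_j\vee(\One_j\wedge\neg\Next_{ij}))\big).
\]

Let $Y$ be a finite sequence of cells of weight less than $1$ that ends with a
blank and is read after cell $0$. Define the matrix $\Gamma(Y)$ by letting its
entry $(\omega,\omega')$ be the probability that $Y$ takes the automaton from
$(\omega,\emptyset)$ to $(\omega',\emptyset)$. The set $J$ is empty after a
blank, so $\Gamma(Y)$ is stochastic and $\Gamma(YY')=\Gamma(Y)\Gamma(Y')$. The
matrix of a single blank is the identity. Since $\omega$ only grows, and stays
the same if no selector receives an element, $\Gamma(Y)$ is triangular with
positive diagonal.

For $\varepsilon\in[0,1]$, put $w(n,\varepsilon)=\varepsilon/(2K\bar n)$. The
counters in the $t$th configuration are at most $n+t-1$. So all coordinates of
$y^t(n,w(n,\varepsilon))$ are at most $\frac12$, and the weights of these cells
add up to at most $\varepsilon$. For $n\in\mathcal A$, the \emph{segment}
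$Y_n(\varepsilon)$ consists of these cells followed by one blank. The entries of
$\Gamma_n(\varepsilon)=\Gamma(Y_n(\varepsilon))$ are polynomials in
$\varepsilon$ with rational coefficients. As there are eight selectors, they
differ from the entries of the identity by at most $8\varepsilon$.

The proof of the next lemma is a standard argument from algebraic groups and
control theory (compare \cite[Section~7.5]{Humphreys} and \cite{JS}).

\begin{lemma}\label{lem:pad}
There are a rational matrix $\Theta$ and a rational $\varepsilon_0\in(0,1)$ such
that for every $n\in\mathcal A$, some concatenation $Y$ of segments satisfies
$\Gamma_n(\varepsilon_0)\Gamma(Y)=\Theta$.
\end{lemma}

\begin{proof}
We may assume that $\mathcal A\ne\emptyset$. For a word $u=n_1\dots n_s$ over
$\mathcal A$, consider the polynomial map
$\Gamma_u(\varepsilon_1,\dots,\varepsilon_s)
=\Gamma_{n_1}(\varepsilon_1)\cdots\Gamma_{n_s}(\varepsilon_s)$ on $\mathbb C^s$.
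The Zariski closure $V_u$ of its image is irreducible. Since each $\Gamma_n(0)$
is the identity, $V_{uu'}$ contains $V_u$ and $V_{u'}$. Fix $u$ such that the
dimension $e$ of $V_u$ is maximal. Then $V_{u'}\subseteq V_{uu'}=V_u$ for all
$u'$. Thus $V_u$ is the closure of the monoid formed by all the images, and is
itself a monoid.

The invertible matrices in $V_u$ form a Zariski closed submonoid $\mathcal G$ of
the general linear group. For $g\in\mathcal G$, the chain of closed sets
$\mathcal G\supseteq g\mathcal G\supseteq g^2\mathcal G\supseteq\cdots$
stabilizes, so $g^{-1}\in\mathcal G$. Hence $\mathcal G$ is an algebraic group
of dimension $e$. Its real matrices form a Lie group $\mathcal G_{\mathbb R}$.
The Lie algebra of $\mathcal G_{\mathbb R}$ consists of real matrices in the Lie
algebra of $\mathcal G$, so its real dimension is at most $e$.

The Jacobian of $\Gamma_u$ has rank $e$ on a non-empty Zariski open set, and
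hence at some rational point of $(0,1)^s$. Let $\Theta$ be the image of this
point. The map $\Gamma_u\colon(0,1)^s\to\mathcal G_{\mathbb R}$ is a submersion
there, so its image contains a neighbourhood of $\Theta$ in
$\mathcal G_{\mathbb R}$. The matrices $\Gamma_n(\varepsilon_0)$ lie in
$\mathcal G_{\mathbb R}$, and they tend to the identity as $\varepsilon_0\to0$,
uniformly in $n\in\mathcal A$. For small $\varepsilon_0$, all matrices
$\Gamma_n(\varepsilon_0)^{-1}\Theta$ therefore lie in that neighbourhood.
\end{proof}

\subsection{Computing the Law}

For a tape and $t\ge1$, let $X_t$ be the matrix $\Gamma$ of the cells
$z^t,z^{t+1},\dots$, taken up to a blank after which only blanks follow.
Lemma~\ref{lem:pad} lets us prescribe $X_1$. This almost determines the law.

\begin{lemma}\label{lem:local}
There is a constant $m_0$ such that the law of every tape is obtained from $X_1$
and $z^0,\dots,z^{m_0}$ by a fixed sequence of arithmetic operations. These
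operations are defined for any matrix in place of $X_1$ and any cells of weight
less than $1$.
\end{lemma}

\begin{proof}
The \emph{level} of $\omega$ is the number of facts $\One_i$ that it contains. A
step of the automaton ends with $J=\emptyset$ exactly if it does not raise the
level. The level is at most $8$, so this happens at least once in any nine
steps. Splitting at the first such step gives
\[
X_t=\sum_{s=1}^9R_{t,s}X_{t+s}\qquad(t\ge1),
\]
where the entries of $R_{t,s}$ are fixed polynomials in $z^t,\dots,z^{t+s-1}$.
The matrix $R_{t,1}$ only connects states of equal level, and it is triangular
with positive diagonal. So it is invertible, and its inverse only connects
states of equal level too. For $s\ge2$, the matrix $R_{t,s}$ leads only to
strictly higher levels. The equation
\[
X_{t+1}=R_{t,1}^{-1}\Big(X_t-\sum_{s=2}^9R_{t,s}X_{t+s}\Big)
\]
therefore expresses the rows of level $h$ of $X_{t+1}$ through the rows of level
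$h$ of $X_t$ and rows of higher level of $X_{t+2},\dots,X_{t+9}$. We use
downward induction on $h$, and upward induction on $t$ for fixed $h$. It shows
that every row of every $X_t$ is obtained from $X_1$ and finitely many cells, by
a sequence of operations that does not depend on the tape.

Now start the automaton at cell $0$ and split at the first step that ends with
$J=\emptyset$. This expresses the distribution of the final state, and with it
the law, through $z^0,\dots,z^8$ and $X_1,\dots,X_9$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
The objects $\Theta$, $\varepsilon_0$ and $m_0$ do not depend on $n$, so they
can be built into the algorithm. Given $n$, let $z^0=(\frac12,0,\dots,0)$. For
$1\le t\le m_0$, let $z^t=y^t(n,w(n,\varepsilon_0))$ if the run has a $t$th
configuration, and let $z^t$ be blank otherwise. Apply the operations of
Lemma~\ref{lem:local} to these cells, with $\Theta$ in place of $X_1$. If the
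result is a probability vector with $\Def_n=0$ and $W>0$, we take it as $\mu_n$.
Otherwise, we let $\mu_n$ have two different singleton worlds of probability
$\frac12$ each. This PDB violates Harris's inequality, so it lies outside
$\Mbar_k$.

Let $n\in\mathcal A$. Consider the tape consisting of $z^0$, the segment
$Y_n(\varepsilon_0)$, then $m_0$ blanks, the sequence $Y$ from
Lemma~\ref{lem:pad}, and finally blanks. It is legal for $n$, begins with
$z^0,\dots,z^{m_0}$, and has $X_1=\Theta$. So the algorithm computes its law,
which passes the check by Proposition~\ref{pro:complete}. Thus $\mu_n\in\M_k$.

Let $n\in\mathcal B$, and let $T$ exceed the number of configurations of the
rejecting run. By Proposition~\ref{pro:sound}, every $\mu\in\M_k$ satisfies
\[
\Def_n(\mu)\ge\Big(\frac{2^{-T}W(\mu)}{\bar nT}\Big)^{C_1}.
\]
By continuity, so does every $\mu\in\Mbar_k$. No vector with $\Def_n=0$ and
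$W>0$ satisfies this inequality. Hence $\mu_n\notin\Mbar_k$, whichever of the
two cases defined it.
\end{proof}

\begin{corollary}\label{cor:sep}
There is a number $k$ such that the following properties of a PDB over $k$ facts
with rational probabilities are undecidable:
\begin{enumerate}[label=\textup{(\arabic*)}]
\item being approximable, with arbitrarily small total variation error, by
monotone views of TI-PDBs;
\item membership in $\UCQ(\TIfin)$;
\item membership in any one of $\sjfCQ(\TI)$, $\CQ(\TI)$ and $\UCQ(\TI)$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Section~\ref{sec:prelim}, each property holds on $\M_k$ and fails outside
$\Mbar_k$. Apply Theorem~\ref{thm:sep} to a recursively inseparable pair
$\mathcal A,\mathcal B$.
\end{proof}

\section{Concluding Remarks}\label{sec:concl}

We have shown that the distributions produced by monotone views of
tuple-independent databases admit no effective description. Their valid
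polynomial inequalities cannot be enumerated, and neither exact nor approximate
representability can be decided, even for a fixed number of output facts. This
is in sharp contrast to first-order views, which represent every finite PDB.

Our numbers of facts come from a universal counter machine, and the degree of
our inequalities is large. The results therefore say nothing about individual
small inequalities such as Sahi's for three events. It would be interesting to
know the least $k$ for which $\Mbar_k$ is not semialgebraic, and whether
quadratic inequalities are decidable. We also do not know whether the exponent
in Theorem~\ref{thm:removal} must depend on $k$. Finally, the characterization
of first-order views over infinite TI-PDBs, also asked for in \cite{CGLS}, is
not addressed here.

\end{document}
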